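\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}

\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}

\newcommand{\eres}{\varepsilon^{\mathrm{res}}}
\newcommand{\Z}{\sigma^z}
\newcommand{\X}{\sigma^x}

\begin{document}

\title{A Short Real-Space Proof of the Ring-of-Disagrees Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self-contained proof that the depth-$p$ Quantum Approximate Optimization Algorithm (QAOA) on an even ring of $n\ge 2p+2$ spins has optimal approximation ratio $(2p+1)/(2p+2)$. This value was conjectured by Farhi, Goldstone and Gutmann. It was established in 2026 by Kol \emph{et al.}\ and by Marwaha, who decompose the ring into momentum modes and apply quantum signal processing. Our argument stays in real space. One identity between Pauli strings turns the circuit into a single-particle walk on the integers. When the second half of the schedule mirrors the first, the amplitudes that determine the energy are autocorrelations of the walk at half time. The optimal autocorrelation is an average of $p+1$ trivial ones, and it is realized by factoring an explicit sum of squares. Beyond linear algebra, the only outside input is the fundamental theorem of algebra. The optimal angles so constructed satisfy $\gamma_\ell=-\beta_{p+1-\ell}$, a relation proposed by Wang \emph{et al.}
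\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Few variational quantum algorithms have an optimal performance that is known exactly at every depth. Even when the energy is easy to evaluate for given parameters, optimizing it is a nonconvex problem whose dimension grows with the circuit. The solved cases therefore serve as models for the rest, and it is useful to know how little their solutions require.

The basic example is the Quantum Approximate Optimization Algorithm (QAOA) applied to MaxCut on a cycle, the \emph{ring of disagrees}. Farhi, Goldstone, and Gutmann (FGG)~\cite{FGG} conjectured that, on an even ring of $n\ge2p+2$ spins, the best approximation ratio at depth $p$ is
\begin{equation}\label{eq:fgg}
  r_p^\ast=\frac{2p+1}{2p+2}.
\end{equation}
Two independent proofs appeared in 2026. One is by Kol, Ben-Shahar, Sulimany, and Englund~\cite{Kol} and is verified in Lean~4. The other is by Marwaha~\cite{Marwaha}. Both start from the free-fermion solution of the ring and read each momentum mode as a Quantum Signal Processing (QSP) sequence. They then complete a target polynomial to a unitary matrix with prescribed symmetries, and factor that matrix into layers.

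In this work we prove \eqref{eq:fgg}, for the same $n$ and $p$, directly from the Pauli commutation relations. Two observations shorten the argument. First, the probability that an edge is uncut is the squared norm of a combination of Pauli strings applied to the state, and each QAOA layer merely mixes neighboring strings. This replaces the mode decomposition. Second, for a mirror-symmetric schedule the optimality condition prescribes the autocorrelation of a single finite sequence, and autocorrelations of symmetric sequences can be averaged. This replaces the constrained completion problem.

\section{QAOA and the ring of disagrees}\label{sec:review}

\subsection{The circuit and its figure of merit}

Label $n\ge2$ spins by the integers modulo $n$. The cost and mixing Hamiltonians are
\begin{equation}
  H_C=\sum_{m=1}^{n}\Z_m\Z_{m+1},\qquad B=\sum_{m=1}^{n}\X_m .
\end{equation}
Writing $|+\rangle$ for $|+\rangle^{\otimes n}$, the circuit with real angles $(\bm\gamma,\bm\beta)$ prepares
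\begin{equation}\label{eq:state}
  |\bm\gamma,\bm\beta\rangle
  =e^{-i\beta_pB}e^{-i\gamma_pH_C}\cdots e^{-i\beta_1B}e^{-i\gamma_1H_C}|+\rangle .
\end{equation}
This state is invariant under rotations of the ring. The expected fraction of uncut edges can therefore be read from one edge:
\begin{equation}\label{eq:eres}
  \eres_p=\tfrac12\langle\bm\gamma,\bm\beta|\,(I+\Z_0\Z_1)\,|\bm\gamma,\bm\beta\rangle .
\end{equation}
For even $n$ all edges can be cut at once. Then $\eres_p$ is the normalized residual energy of Ref.~\cite{Kol}, the approximation ratio is $r_p=1-\eres_p$, and $r_p^\ast$ is its maximum over the angles.

\subsection{Momentum modes and the known proofs}

Wang \emph{et al.}~\cite{Wang} reduced the ring to independent qubits by a Jordan--Wigner transformation, a Fourier transform, and a pairing of opposite momenta into pseudospins. Guided by symmetry and numerics, they proposed that optimal angles lie on the manifold $\gamma_\ell+\beta_{p+1-\ell}=0$. Mbeng, Fazio, and Santoro~\cite{Mbeng} proved $\eres_p\ge1/(2p+2)$ in the regime of the conjecture; see also Ref.~\cite{Bravyi}.

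To attain this bound, Kol \emph{et al.}~\cite{Kol} determine a polynomial of degree $2p+1$ from its zeros and bound it on the unit circle. They obtain a palindromic complement by Fej\'er--Riesz factorization, and extract the angles from Haah's product decomposition~\cite{Haah} under a parity constraint. Marwaha~\cite{Marwaha} characterizes the one-qubit circuits by pairs of Laurent polynomials and sums over the modes. This expresses $\eres_p$ as a sum of squared coefficients, which by Cauchy--Schwarz is least when the coefficients are equal. A separate completion result (his Claim~21) realizes equal coefficients, using inequalities for Chebyshev polynomials inside and outside $[-1,1]$. He also settles odd rings and the range $n<2p+2$. Jiang~\cite{Jiang} has since applied the QSP method to the preparation of transverse-field Ising ground states.

\section{Main result}\label{sec:result}

\begin{theorem}\label{thm:main}
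For all integers $p\ge0$ and $n\ge2p+2$,
\begin{equation}
  \min_{\bm\gamma,\bm\beta\in\mathbb R^p}\eres_p=\frac1{2p+2}.
\end{equation}
The minimum is attained at angles that do not depend on $n$ and that satisfy $\gamma_\ell=-\beta_{p+1-\ell}$ for $1\le\ell\le p$. In particular, \eqref{eq:fgg} holds for even $n\ge2p+2$.
\end{theorem}

The value of the minimum is due to Refs.~\cite{Kol,Marwaha}. Our contribution is the proof, which yields the mirror relation along the way.

Several of its ingredients have precedents. The Cauchy--Schwarz step and the target of equal amplitudes are Marwaha's~\cite{Marwaha}, whose proof is the closest to ours. The strings are those of Jordan and Wigner~\cite{JW}, and the shift that exchanges cost and mixer is Kramers--Wannier duality~\cite{KW}. The mirror relation is taken from Ref.~\cite{Wang}; its analogue in QSP is an antisymmetric list of phases~\cite{RossiChuang}. Splitting the conjugate roots of a positive polynomial is the elementary real-line form of spectral factorization. It is used for symmetric complex wavelets~\cite{Lawton} and in QSP~\cite{Gilyen,Jiang}. Our final induction is a scalar version of the layer stripping known from filter banks~\cite{Vaidyanathan} and QSP~\cite{Gilyen,Haah}. No result from these works is assumed below.

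\section{The proof}\label{sec:proof}

We first express $\eres_p$ through $2p+2$ amplitudes of a walk, which gives the lower bound. We then make these amplitudes equal. Inner products are conjugate-linear in the first argument.

\subsection{A walk of Pauli strings}\label{sec:walk}

\paragraph{The strings.}
List the terms of the two Hamiltonians in their order around the ring,
\begin{equation}
  h_{2m-1}=\X_m,\qquad h_{2m}=\Z_m\Z_{m+1},
\end{equation}
with the index of $h$ read modulo $2n$. Each $h_k$ is Hermitian, squares to $I$, anticommutes with $h_{k\pm1}$, and commutes with the other terms. For an integer $s$, let $H_s$ be the sum of the $n$ terms whose index has the parity of $s$. Thus $H_0=H_C$ and $H_1=B$. Define unitaries $c_j$ for all $j\in\mathbb Z$ by
\begin{equation}\label{eq:strings}
  c_0=I,\qquad c_{j+1}=c_jh_j .
\end{equation}
Right multiplication by $h_k$ exchanges $c_k$ and $c_{k+1}$.

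Fix $s$, and let $k(j)$ be whichever of $j-1$ and $j$ has the parity of $s$. The operator $H_s-2h_{k(j)}$ is $H_s$ with one sign reversed, and
\begin{equation}\label{eq:move}
  h_j\,(H_s-2h_{k(j+1)})\,h_j=H_s-2h_{k(j)} .
\end{equation}
Indeed, if $j$ has the parity of $s$, then $k(j+1)=k(j)=j$ and $h_j$ commutes with every term. Otherwise conjugation by $h_j$ negates exactly the terms $h_{j\pm1}$, which moves the reversed sign from $k(j+1)=j+1$ to $k(j)=j-1$.

By \eqref{eq:strings} and \eqref{eq:move}, the Hermitian operator $\tilde H_s=c_j(H_s-2h_{k(j)})c_j^\dagger$ does not depend on $j$. Since $h_{k(j)}$ commutes with $H_s$,
\begin{equation}\label{eq:rotate}
\begin{aligned}
  e^{i\theta\tilde H_s}\,c_j\,e^{-i\theta H_s}
  &=c_j\,e^{-2i\theta h_{k(j)}}\\
  &=\cos(2\theta)\,c_j-i\sin(2\theta)\,c_jh_{k(j)} .
\end{aligned}
\end{equation}

\paragraph{The walk.}
Let $e_j$ be the standard basis of $\ell^2(\mathbb Z)$. Let $S_s$ exchange $e_k$ and $e_{k+1}$ for every $k$ with the parity of $s$, and define the unitary \emph{step}
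\begin{equation}\label{eq:step}
  R_s(\theta)=\cos(2\theta)\,I-i\sin(2\theta)\,S_s .
\end{equation}
For a finitely supported sequence $v$, put $c(v)=\sum_jv_jc_j$. The right side of \eqref{eq:rotate} is $c(R_s(\theta)e_j)$. By linearity, and because $e^{i\theta\tilde H_s}$ is unitary,
\begin{equation}\label{eq:pull}
  \bigl\|c(v)\,e^{-i\theta H_s}|\psi\rangle\bigr\|
  =\bigl\|c(R_s(\theta)v)\,|\psi\rangle\bigr\|
\end{equation}
for every spin state $|\psi\rangle$. Inside a norm, each evolution in the circuit can thus be traded for one step of the walk.

\paragraph{Its symmetries.}
Define the shift $Te_j=e_{j+1}$ and the reflection $Je_j=e_{1-j}$. The shift exchanges the two pairings of $\mathbb Z$, and the reflection preserves each of them. Hence
\begin{equation}\label{eq:duality}
  TR_s(\theta)T^{-1}=R_{s+1}(\theta),
\end{equation}
and every step commutes with $T^2$ and with $J$.

\subsection{The key identity}\label{sec:key}

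Start the walk at $d=(e_0+e_1)/\sqrt2$. Since $c(d)=(I+\Z_0\Z_1)/\sqrt2$, Eq.~\eqref{eq:eres} reads $2\eres_p=\|c(d)|\bm\gamma,\bm\beta\rangle\|^2$. Applying \eqref{eq:pull} to the $2p$ evolutions in \eqref{eq:state}, from left to right, gives $2\eres_p=\|c(Wd)|+\rangle\|^2$ with
\begin{equation}\label{eq:W}
  W=R_0(\gamma_1)R_1(\beta_1)\cdots R_0(\gamma_p)R_1(\beta_p).
\end{equation}

The strings act simply on $|+\rangle$. Their $\X$ factors can be moved to the right at the cost of a sign and then absorbed by $|+\rangle$, while their $\Z\Z$ factors telescope. As $c_{2m}=c_{2m-1}\X_m$, we get
\begin{equation}\label{eq:onplus}
  c_{2m}|+\rangle=c_{2m-1}|+\rangle=\pm\,\Z_0\Z_m|+\rangle .
\end{equation}
So $Wd$ enters only through the \emph{amplitudes}
\begin{equation}\label{eq:amp}
  a_j=\langle T^jd,Wd\rangle=\frac{(Wd)_j+(Wd)_{j+1}}{\sqrt2},
  \quad j\text{ odd},
\end{equation}
and
\begin{equation}\label{eq:anyn}
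  \eres_p=\Bigl\|\sum_{j\text{ odd}}a_j\,c_j|+\rangle\Bigr\|^2 .
\end{equation}

Each step moves the walker by at most one site, so $Wd$ is supported in $[-2p,2p+1]$. Therefore $a_j=0$ unless $|j|\le2p+1$, that is, unless $j=2m-1$ with $-p\le m\le p+1$. Because $n\ge2p+2$, these values of $m$ label distinct spins. For distinct spins $\langle+|\Z_m\Z_{m'}|+\rangle=0$, so the corresponding states \eqref{eq:onplus} are orthonormal. Hence
\begin{equation}\label{eq:key}
  \eres_p=\sum_{j\text{ odd},\ |j|\le2p+1}|a_j|^2 .
\end{equation}

\subsection{The optimality condition}\label{sec:bound}

The step \eqref{eq:step} multiplies the sum of the entries of a sequence by $e^{-2i\theta}$. The entries of $d$ sum to $\sqrt2$, so \eqref{eq:amp} gives $|\sum_ja_j|=1$. There are $2p+2$ amplitudes in \eqref{eq:key}, and Cauchy--Schwarz yields
\begin{equation}\label{eq:bound}
  \eres_p\ge\frac1{2p+2}
\end{equation}
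for all angles. To attain equality it suffices to arrange
\begin{equation}\label{eq:flat}
  a_j=\frac1{2p+2}\qquad\text{for odd }j,\ |j|\le2p+1 .
\end{equation}

\subsection{Mirror schedules}\label{sec:mirror}

Choose the angles in the form
\begin{equation}\label{eq:mirror}
  (\beta_p,\gamma_p,\dots,\beta_1,\gamma_1)
  =(\theta_1,\dots,\theta_p,-\theta_p,\dots,-\theta_1),
\end{equation}
which is the relation $\gamma_\ell=-\beta_{p+1-\ell}$. The first $p$ steps of the walk are
\begin{equation}
  V=R_p(\theta_p)\cdots R_1(\theta_1).
\end{equation}
The last $p$ steps are $R_2(-\theta_1)\cdots R_{p+1}(-\theta_p)$, which equals $TV^\dagger T^{-1}$ by \eqref{eq:duality}. Thus $W=TV^\dagger T^{-1}V$. For odd $j$ the operator $T^{j-1}$ commutes with $V$, so
\begin{equation}\label{eq:auto}
  a_j=\langle TVT^{j-1}d,Vd\rangle=\langle T^jVd,Vd\rangle .
\end{equation}
Write $\rho_u(j)=\langle T^ju,u\rangle$ for the \emph{autocorrelation} of a sequence $u$. By \eqref{eq:auto}, the amplitudes are the autocorrelations of $Vd$ at odd shifts. It remains to find a sequence with the autocorrelations \eqref{eq:flat}, and to reach it in $p$ steps.

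\subsection{Constructing the sequence}\label{sec:sequence}

Consider the two-point sequences
\begin{equation}\label{eq:gm}
  g_m=\frac{e_{-m}+e_{m+1}}{\sqrt2}.
\end{equation}
For $m\ge0$ their autocorrelation is $\rho_{g_m}(j)=\delta_{j,0}+\tfrac12\delta_{|j|,2m+1}$. At odd shifts, its average over $m=0,\dots,p$ is exactly the target \eqref{eq:flat}. We now realize this average by one sequence.

The Hermitian operator $A=T+T^{-1}$ commutes with $T$ and $J$. We have $g_{-1}=g_0=d$ and $g_{m+1}=Ag_m-g_{m-1}$. Hence, for $m\ge0$, $g_m=q_m(A)d$ with $q_m$ a real monic polynomial of degree $m$. Set
\begin{equation}\label{eq:F}
  F(x)=\frac1{p+1}\sum_{m=0}^{p}q_m(x)^2 .
\end{equation}
Since $q_0=1$, this real polynomial of degree $2p$ has no real root. Its roots, with multiplicity, form $p$ conjugate pairs. Choose one root $\zeta_\ell$ from each pair and put
\begin{equation}\label{eq:u}
  f(x)=\frac1{\sqrt{p+1}}\prod_{\ell=1}^p(x-\zeta_\ell),\qquad u=f(A)\,d .
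\end{equation}
Then $Ju=u$, and $u$ is supported in $[-p,p+1]$. Because $f(A)^\dagger f(A)=F(A)$,
\begin{equation}\label{eq:average}
  \rho_u(j)=\langle T^jd,F(A)d\rangle=\frac1{p+1}\sum_{m=0}^p\rho_{g_m}(j).
\end{equation}
So $\rho_u(j)=1/(2p+2)$ for odd $j$ with $|j|\le2p+1$, and $\rho_u(j)=\delta_{j,0}$ for even $j$.

\subsection{Recovering the angles}\label{sec:angles}

The values at even shifts are what make $u$ reachable. We prove the following claim by induction on $m\ge0$.

\emph{If $w$ is supported in $[-m,m+1]$, $Jw=w$, and $\rho_w(j)=\delta_{j,0}$ for all even $j$, then $w$ equals $R_m(\theta_m)\cdots R_1(\theta_1)d$, up to a phase, for some real $\theta_1,\dots,\theta_m$.}

For $m=0$, $w$ is a unit vector proportional to $d$. For $m\ge1$, the supports of $w$ and $T^{2m}w$ can overlap only at $m$ and $m+1$. Using $Jw=w$,
\begin{equation}
\begin{aligned}
  0=\rho_w(2m)&=\bar w_{-m}w_m+\bar w_{1-m}w_{m+1}\\
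  &=2\operatorname{Re}(\bar w_{m+1}w_m).
\end{aligned}
\end{equation}
The complex numbers $w_{m+1}$ and $iw_m$ are therefore linearly dependent over $\mathbb R$, and some real $\theta_m$ satisfies
\begin{equation}\label{eq:theta}
  \cos(2\theta_m)\,w_{m+1}+i\sin(2\theta_m)\,w_m=0 .
\end{equation}
Let $w'=R_m(-\theta_m)w$. Steps are unitary and commute with $J$ and $T^2$, so $Jw'=w'$ and $\rho_{w'}=\rho_w$ at even shifts. The interval $[-m,m+1]$ is a union of pairs exchanged by $S_m$, so it contains the support of $w'$. Finally, $w'_{-m}=w'_{m+1}=0$ by \eqref{eq:theta}. Thus $w'$ satisfies the hypotheses for $m-1$, and $w=R_m(\theta_m)w'$ proves the claim.

Apply the claim with $m=p$ and $w=u$. It gives angles $\theta_1,\dots,\theta_p$, independent of $n$, for which $Vd=u$ up to a phase. By \eqref{eq:auto} and \eqref{eq:average}, the schedule \eqref{eq:mirror} satisfies \eqref{eq:flat} and so attains the bound \eqref{eq:bound}. This proves Theorem~\ref{thm:main}.\qed

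\subsection{Two remarks}\label{sec:remarks}

\paragraph{Depth one.}
For $p=1$ we have $q_1=x-1$, and we may take $f=(x-1+i)/\sqrt2$. Then $u=(g_1+ig_0)/\sqrt2=iR_1(\pi/8)d$. This gives the familiar angles $\beta_1=-\gamma_1=\pi/8$ and $\eres_1=1/4$ for $n\ge4$.

\paragraph{Short rings.}
The same argument recovers the known optima for $3\le n<2p+2$~\cite{Marwaha,Rabinovich}. The average in \eqref{eq:F} may be replaced by any convex combination. Then $F\ge0$ on $\mathbb R$, so its real roots have even multiplicity, and still $F=|f|^2$ on $\mathbb R$ with $\deg f\le p$. Every probability distribution with $a_j=a_{-j}$ on the odd integers $|j|\le2p+1$ is therefore realized by a mirror schedule.

Equation~\eqref{eq:anyn} holds for every ring size. Moreover $c_{j+2n}=c_{2n}c_j$, and multiplying out gives $c_{2n}=(-1)^{n-1}\prod_m\X_m$. This operator commutes with each $c_j$, so $c_{j+2n}|+\rangle=(-1)^{n-1}c_j|+\rangle$. For even $n\le2p$, take $a_{\pm(n-1)}=a_{\pm(n+1)}=1/4$. The terms of \eqref{eq:anyn} cancel in pairs, and $\eres_p=0$. For odd $n\le2p+1$, take $a_j=1/n$ for odd $|j|<n$ and $a_{\pm n}=1/(2n)$. Then $\eres_p=1/n$, which is optimal because an odd ring always has an uncut edge.

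\section{Conclusion}\label{sec:conclusion}

We have proved the FGG value $(2p+1)/(2p+2)$, for even rings with $n\ge2p+2$, by following one walk on the integers. The number $2p+2$ counts the amplitudes that the walk can populate, and the bound holds because their sum has modulus one. The bound is attained because mirror schedules realize every symmetric probability distribution on these amplitudes, including the uniform one.

The argument needs no Fourier transform, pseudospins, or matrix-valued polynomials, and no estimates on Chebyshev polynomials. The one polynomial that is factored is a sum of squares by definition, and any choice of one root from each conjugate pair works. The angles follow from these roots by $p$ uses of \eqref{eq:theta}. We do not obtain them in closed form for general $p$, and we do not claim that every optimal schedule has the mirror form. Unlike the proof of Ref.~\cite{Kol}, the present one has not been checked by a proof assistant.

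\end{document}
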